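# A Short Proof of the First-Order Optimality Conditions in the Wasserstein Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanzetti, Terpin, and Dörfler established necessary optimality conditions for nonsmooth, constrained problems whose unknown is a probability measure. Their proof builds a calculus of normal cones inside the Wasserstein space. We give a short proof that needs no such calculus: we minimize a norm over a closed set of random variables, take laws, and pass to the limit. The two settings are linked by one observation. The law of a proximal normal to a law-invariant set is automatically a tangent vector and a strong regular normal. The argument rests only on the completeness of $L^2$, the disintegration and sampling of measures, and Prokhorov's theorem.

## 1 Main result

Let $\mathcal P_2(\mathbb R^d)$ be the space of probability measures with finite second moment, endowed with the Wasserstein distance $W_2$. Given a functional $\mathcal J$ and a feasible set $\mathcal C$, neither of them smooth or convex, consider
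$$\inf_{\mu\in\mathcal C}\mathcal J(\mu).\tag{1.1}$$
We give a new proof of the main theorem of Lanzetti, Terpin, and Dörfler [1], stated precisely in Theorem 3.1.

**Informal theorem** (First-order optimality conditions [1]). *Under a constraint qualification and a compactness condition on the normals to $\mathcal C$, a local minimizer $\mu^*$ of (1.1) admits a subgradient and a normal that cancel each other:*
$$\mathbf 0_{\mu^*}\in\partial\mathcal J(\mu^*)+\mathrm N^s_{\mathcal C}(\mu^*).$$

Subgradients and normals are here probability measures on position–velocity pairs, which causes two difficulties. Objects based at different measures cannot be added. Moreover, a regular normal must be tangent, that is, a limit of directions along which transport is optimal.

The first difficulty disappears if we work with random variables. To see why the second does too, let $\widetilde{\mathcal C}\subseteq L^2$ be the set of random variables with law in $\mathcal C$, and suppose that $X$ is a point of $\widetilde{\mathcal C}$ nearest to $X+\varepsilon V$. Every $X'$ with the same law as $X$ also lies in $\widetilde{\mathcal C}$, so it is no closer to $X+\varepsilon V$. This says exactly that $(X,X+\varepsilon V)$ is an optimal coupling. We can therefore construct approximate multipliers in $L^2$ and return to measures just before taking the limit.

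### 1.1 Introduction to the broader context

Instances of (1.1) include worst-case risk evaluation in distributionally robust optimization and the fitting of mixture models [1, Section 4]. Nonsmoothness is hard to avoid in such problems, since even $W_2^2(\cdot,\hat\mu)$ can fail to be differentiable at an empirical measure. Conditions for smooth problems are given in [2]. The general theorem combines the measure-valued tangent vectors of [3, 4] with the limiting constructions of variational analysis [5].

### 1.2 Related work

The only earlier proof we know is the one in [1]. It rewrites (1.1) as a linear problem over the intersection of an epigraph and a cylinder, and then applies an intersection rule for strong normal cones. For this purpose, [1, Appendix D] develops an extremal principle, a product rule, a passage from approximate to exact normals, and a fuzzy intersection rule, all in the Wasserstein space. The paper also draws on the structure theory of the tangent space [4] and characterizes the normals to epigraphs. We keep two ideas from [1]: the embedding of the epigraph in $\mathcal P_2(\mathbb R^{d+1})$ and the use of the Borwein–Preiss principle [6].

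Our other tools also have precedents. The function we minimize is the one used in the proof of the Kruger–Mordukhovich extremal principle [5, Chapter 2], and proximal normals in Hilbert spaces are treated in [7]. The lift to random variables is due to Lions [8, Chapter 5]; Gangbo and Tudorascu [9] relate it to Wasserstein differentiability. We lift to an uncountable product space, as Fornasier, Klemenc, and Scagliotti [10] do for gradient flows, and the property we need of it is the saturation of Hoover and Keisler [11]. For convex law-invariant functionals, the link between subgradients of the lift and optimal couplings appears in [12].

Other recent work concerns a map-valued Clarke subdifferential for control problems [13], subgradients on iterated Wasserstein spaces [14], and perturbed optimization on $\mathcal P_2(\mathbb R^d)$ [15]. We do not use these results.

### 1.3 More details on our contributions

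Our contribution is the proof. Propositions 2.1 and 2.2 turn proximal normals in $L^2$ into Wasserstein normals and subgradients. One minimization and one extraction of a subsequence then give the theorem. No sum, product, or intersection rule is needed, and the tangent space enters only through its definition.

The complete proof consists of Appendices A, B, and C.1, and includes a proof of the variational principle. It uses no result of [1]. Independently of this argument, we treat the unconstrained and differentiable cases (Theorem 3.2) and show by examples that the topological hypotheses cannot be dropped (Section 3.2).

## 2 Subgradients and variational geometry

Sections 2.1–2.4 recall the framework of [1]. Section 2.5 connects it to random variables.

### 2.1 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\pi_i$ for the projections of a product, and $\#$ for the pushforward. Convergence in $W_2$ is denoted by $\to$ and narrow convergence by $\rightharpoonup$. Closedness and lower semicontinuity refer to $W_2$.

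### 2.2 Variations in the Wasserstein space

A *variation* at $\mu\in\mathcal P_2(\mathbb R^m)$ is a measure $\xi\in\mathcal P_2(\mathbb R^m\times\mathbb R^m)$ with first marginal $\mu$. Its *endpoint* is $(\pi_1+\pi_2)_\#\xi$. We set
$$\mathbf 0_\mu=\mu\times\delta_0,\qquad \tau\xi=(\pi_1,\tau\pi_2)_\#\xi\quad(\tau\in\mathbb R),\qquad \|\xi\|_\mu^2=\int|v|^2\,\mathrm d\xi(x,v).$$
A *coupling* of two variations $\xi_1,\xi_2$ at $\mu$ is a law $\alpha$ of triples $(x,v_1,v_2)$ under which $(x,v_i)$ has law $\xi_i$. Optimizing over couplings, we define
$$\langle\xi_1,\xi_2\rangle_\mu=\max_\alpha\int v_1\cdot v_2\,\mathrm d\alpha,\qquad W_\mu(\xi_1,\xi_2)^2=\min_\alpha\int|v_1-v_2|^2\,\mathrm d\alpha.$$
The sum $A+B$ of two sets of variations consists of all $(\pi_1,\pi_2+\pi_3)_\#\alpha$, where $\alpha$ couples an element of $A$ with an element of $B$. Thus $\mathbf 0_\mu\in A+B$ if and only if $-\xi\in A$ for some $\xi\in B$.

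A variation $\xi$ with endpoint $\nu$ satisfies $\|\xi\|_\mu\ge W_2(\mu,\nu)$, and we call it *optimal* if equality holds. Let $\mathrm T^{\rm int}(\mu)$ be the set of $\xi$ such that $\varepsilon\xi$ is optimal for all small $\varepsilon>0$. The *tangent space* $\mathrm T(\mu)$ is its closure with respect to $W_\mu$.

### 2.3 Wasserstein subgradients

**Definition 2.1** (Subgradients). Let $\mathcal J(\mu)$ be finite. An element $\bar\xi\in\mathrm T(\mu)$ is a *regular subgradient*, written $\bar\xi\in\hat\partial\mathcal J(\mu)$, if
$$\mathcal J(\nu)-\mathcal J(\mu)\ge\langle\bar\xi,\xi\rangle_\mu+o(\|\xi\|_\mu)$$
for all optimal variations $\xi$ at $\mu$, where $\nu$ is the endpoint of $\xi$.

A variation $\bar\xi$ is a *subgradient*, written $\bar\xi\in\partial\mathcal J(\mu)$, if there are $\mu_n\to\mu$ and $\xi_n\in\hat\partial\mathcal J(\mu_n)$ with $\mathcal J(\mu_n)\to\mathcal J(\mu)$ and $\xi_n\to\bar\xi$.

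The functional is *differentiable* at $\mu$ with gradient $\bar\xi$ if $\bar\xi\in\hat\partial\mathcal J(\mu)$ and $-\bar\xi\in\hat\partial(-\mathcal J)(\mu)$.

### 2.4 Variational geometry

**Definition 2.2** (Normal cones). Let $\mu\in\mathcal A\subseteq\mathcal P_2(\mathbb R^m)$. An element $\bar\xi\in\mathrm T(\mu)$ is a *strong regular normal*, written $\bar\xi\in\hat{\mathrm N}^s_{\mathcal A}(\mu)$, if
$$\langle\bar\xi,\xi\rangle_\mu\le o(\|\xi\|_\mu)$$
for all variations $\xi$ at $\mu$ with endpoint in $\mathcal A$. The *strong normal cone* $\mathrm N^s_{\mathcal A}(\mu)$ consists of the $W_2$-limits of sequences $\xi_n\in\hat{\mathrm N}^s_{\mathcal A}(\mu_n)$ with $\mathcal A\ni\mu_n\to\mu$. Testing only against optimal $\xi$ gives the larger cones $\hat{\mathrm N}_{\mathcal A}(\mu)$ and $\mathrm N_{\mathcal A}(\mu)$.

**Definition 2.3** (Horizon subgradients). Let
$$\operatorname{epi}\mathcal J=\{\mu\times\delta_\beta\mid\beta\in\mathbb R,\ \mathcal J(\mu)\le\beta\}\subseteq\mathcal P_2(\mathbb R^{d+1}),$$
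and regard variations in $\mathbb R^{d+1}$ as laws of $((x,\beta),(v,s))$. The set $\partial^\infty\mathcal J(\mu)$ consists of the $(x,v)$-marginals of those elements of $\mathrm N_{\operatorname{epi}\mathcal J}(\mu\times\delta_{\mathcal J(\mu)})$ under which $s$ has mean zero.

**Definition 2.4** (SNC). The set $\mathcal C$ is *sequentially normally compact* (SNC) at $\mu\in\mathcal C$ if, whenever $\mathcal C\ni\mu_n\to\mu$, every narrowly convergent sequence $\xi_n\in\hat{\mathrm N}^s_{\mathcal C}(\mu_n)$ with bounded norms converges in $W_2$.

**Comparison with the literature.** Definition 2.1 is [1, Definitions 2.2 and 2.3]. The copy of [1] available to us lacks the displayed statements of its main theorem and of the definitions in its Section 2.5. Definitions 2.2–2.4 and Theorem 3.1 therefore follow the way these are described and applied in the text of [1]. Section 3.1 discusses the possible variants.

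### 2.5 From random variables to measures

Equip $\Omega=[0,1]^{\mathbb R}$ with the product $\sigma$-algebra and the product of the uniform measures. Let $H_m=L^2(\Omega;\mathbb R^m)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\mathcal L(X)$ for the law of $X$. On this space, any joint law can be realized with one of the variables fixed in advance (Lemma A.1).

The *lift* of $\mathcal A\subseteq\mathcal P_2(\mathbb R^m)$ is $\widetilde{\mathcal A}=\{X\in H_m\mid\mathcal L(X)\in\mathcal A\}$. Closed sets have closed lifts, because
$$W_2(\mathcal L(X),\mathcal L(Y))\le\|X-Y\|.\tag{2.1}$$

A vector $v$ is a *proximal normal* to a subset $S$ of a Hilbert space at $z\in S$ if, for some $M>0$,
$$\langle v,z'-z\rangle\le M\|z'-z\|^2\qquad\text{for all }z'\in S.\tag{2.2}$$
It suffices to check this for $z'$ near $z$, since for $\|z'-z\|\ge\rho$ it holds with $M=\|v\|/\rho$.

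**Proposition 2.1** (Laws of proximal normals). *Let $\mathcal A\subseteq\mathcal P_2(\mathbb R^m)$. If $V$ is a proximal normal to $\widetilde{\mathcal A}$ at $X$, then $\mathcal L(X,V)$ is tangent at $\mathcal L(X)$ and belongs to $\hat{\mathrm N}^s_{\mathcal A}(\mathcal L(X))$.*

If we identify real numbers with constant random variables, then $H_d\times\mathbb R$ is a closed subspace of $H_{d+1}$, and the lift of $\operatorname{epi}\mathcal J$ is the ordinary epigraph
$$E=\{(X,\beta)\in H_d\times\mathbb R\mid\mathcal J(\mathcal L(X))\le\beta\}.$$
Proposition 2.1 thus applies to $E$. Its nonhorizontal normals also yield subgradients:

**Proposition 2.2** (Proximal normals to the epigraph). *Let $(V,-t)\in H_d\times\mathbb R$ be a proximal normal to $E$ at $(X,\beta)$. Then $t\ge0$. If $t>0$, then $\beta=\mathcal J(\mathcal L(X))$ and $\mathcal L(X,V/t)\in\hat\partial\mathcal J(\mathcal L(X))$.*

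## 3 Optimality conditions

We call $\mu^*\in\mathcal C$ a *local minimizer* of (1.1) if $\mathcal J(\mu^*)$ is finite and there is $r>0$ such that $\mathcal J(\mu)\ge\mathcal J(\mu^*)$ for all $\mu\in\mathcal C$ with $W_2(\mu,\mu^*)\le r$.

**Theorem 3.1** (First-order optimality conditions). *Let $\mathcal J:\mathcal P_2(\mathbb R^d)\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $\mathcal C\subseteq\mathcal P_2(\mathbb R^d)$ be closed, and let $\mu^*$ be a local minimizer of (1.1). Suppose that $\mathcal C$ is SNC at $\mu^*$ and that*
$$\partial^\infty\mathcal J(\mu^*)\cap\big(-\mathrm N^s_{\mathcal C}(\mu^*)\big)=\{\mathbf 0_{\mu^*}\}.\tag{3.1}$$
*Then*
$$\mathbf 0_{\mu^*}\in\partial\mathcal J(\mu^*)+\mathrm N^s_{\mathcal C}(\mu^*),\tag{3.2}$$
*and in particular $\mathbf 0_{\mu^*}\in\partial\mathcal J(\mu^*)+\mathrm N_{\mathcal C}(\mu^*)$.*

As observed in [1], two special cases require neither SNC nor (3.1):

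**Theorem 3.2** (Unconstrained and differentiable problems). *Let $\mu^*$ be a local minimizer of (1.1), with $\mathcal J$ and $\mathcal C$ arbitrary.*

*(i) If $\mathcal C=\mathcal P_2(\mathbb R^d)$, then $\mathbf 0_{\mu^*}\in\hat\partial\mathcal J(\mu^*)$.*

*(ii) If $\mathcal J$ is differentiable at $\mu^*$ with gradient $\xi$, then $-\xi\in\hat{\mathrm N}^s_{\mathcal C}(\mu^*)$.*

*In both cases, (3.2) holds.*

### 3.1 Discussion

**Relation to classical variational analysis.** Theorem 3.1 does not follow by applying the Hilbert space theorem [5, Section 5.1] to the lifted problem. The multipliers there are weak limits in $L^2$, and weak limits do not respect laws: independent random signs all have the same law, yet converge weakly to zero. This is why we take laws before passing to the limit.

**Variants of the definitions.** Every regular normal and subgradient constructed in the proof lies in $\mathrm T^{\rm int}$ and satisfies its inequality against all variations. Hence the proof is unchanged if tangency is dropped from the definitions, or if optimal variations are replaced by all variations. It is also unchanged if Definition 2.3 requires $s=0$ almost surely.

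In Banach spaces, SNC is imposed only on sequences converging to zero. If the limiting objects are defined by narrow convergence, this weaker condition suffices here too, with the same proof: SNC is then needed only to exclude $\eta=\mathbf 0_{\mu^*}$ in Step 3 of Appendix C.1. With $W_2$-limits, as in [1], the weaker condition does not suffice, as we show next.

### 3.2 Pedagogical examples

Let $\mathsf m(\mu)$ denote the mean of $\mu$.

**Example 3.1** (SNC is needed for nonzero limits). Let $d=1$ and let $q_\mu\in L^2(0,1)$ be the quantile function of $\mu$, so that $W_2(\mu,\nu)=\|q_\mu-q_\nu\|$. The unit vectors $e_p=p^{-1/2}\mathbf 1_{(1-p,1)}$ are nondecreasing and tend weakly to zero as $p\to0$. Set
$$g(\mu)=\sup_{0<p\le1}\big(\langle q_\mu,e_p\rangle-p\big)\ge0,\qquad\mathcal J=2\mathsf m-g,\qquad\mathcal C=\{\mathcal J\ge0\}.$$
Then $\delta_0$ is a minimizer. The functional $\mathcal J$ is $3$-Lipschitz, so its horizon subgradients are trivial [1, Section 2.5.2] and (3.1) holds.

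Translation by $c\ge0$ raises $\mathcal J$ by at least $c$. Hence $X+\tau(3+D)\in\widetilde{\mathcal C}$ whenever $X\in\widetilde{\mathcal C}$, $\tau>0$, and $\|D\|\le1$. Every strong regular normal $\mathcal L(X,V)$ therefore satisfies $\|V\|\le3|\mathbb EV|$. In particular, Definition 2.4 holds for sequences with narrow limit $\mathbf 0_{\delta_0}$.

Nevertheless, $\partial\mathcal J(\delta_0)$ is empty. Let $\xi\in\hat\partial\mathcal J(\mu)$ with $\|q_\mu\|\le1/16$. Let $b(x)$ be the conditional mean of $v$ given $x$ under $\xi$, and put $w=b\circ q_\mu$. Test $\xi$ against the law of $(q_\mu,\tau e_p)$, which is an optimal variation of norm $\tau$. For small $\tau>0$ and all $p$, we get
$$\tau\langle w,e_p\rangle-\tau/4\le\tau(2\sqrt p-1)+g(\mu)-\big(\langle q_\mu,e_p\rangle-p\big).$$
Letting $p\to0$ shows that $g(\mu)>0$. The supremum defining $g(\mu)$ is thus attained, at some $p\le\|q_\mu\|$. For this $p$, the inequality gives $\langle w,e_p\rangle\le-1/4$, so $\int_{1-p}^1w^2\ge1/16$.

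Along any sequence $\xi_n\in\hat\partial\mathcal J(\mu_n)$ with $\mu_n\to\delta_0$, the functions $w_n^2$ are therefore not uniformly integrable. By Jensen's inequality, $\xi_n$ cannot converge in $W_2$. Hence (3.2) fails.

**Example 3.2** (Closedness is needed). Let $d=2$, $\mathcal J=|\mathsf m_1|+\mathsf m_2$, and $\mathcal C=\{\mathcal J>0\}\cup\{\delta_0\}$. All strong regular normals vanish. This is clear at interior points, and at $\delta_0$ one tests with the velocities $\tau((\pm1,0)+D)$, $\|D\|<1/2$. So SNC and (3.1) hold. Testing with translations shows that the second velocity component of every subgradient has mean $1$. Hence (3.2) fails at the minimizer $\delta_0$.

**Example 3.3** (Lower semicontinuity is needed). Let $d=1$ and $\mathcal C=\{\mathsf m=0\}$. Let $\mathcal J$ equal $0$ at $\delta_0$, $1$ elsewhere on $\mathcal C$, and $-1$ outside $\mathcal C$. Strong regular normals to $\mathcal C$ have constant velocity, so $\mathcal C$ is SNC. Testing with translations shows that horizon subgradients at $\delta_0$ have mean velocity zero, so (3.1) holds. But $\partial\mathcal J(\delta_0)=\hat\partial\mathcal J(\delta_0)=\emptyset$.

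## A Auxiliary technical results

Both lemmas in this appendix are classical.

**Lemma A.1** (Realizing couplings). *Let $Z:\Omega\to\mathbb R^k$ be a random variable, and let $\alpha$ be a probability measure on $\mathbb R^k\times\mathbb R^l$ with first marginal $\mathcal L(Z)$. Then $\alpha=\mathcal L(Z,Z')$ for some random variable $Z'$ on $\Omega$.*

*Proof.* Since $Z$ depends on only countably many coordinates, some coordinate $U$ is independent of $Z$. Disintegrate $\alpha$ into a kernel $(\alpha_z)$. Every probability kernel into $\mathbb R^l$ can be sampled from a uniform variable: there is a Borel map $f$ such that $f(z,U)$ has law $\alpha_z$ for each $z$ [16, Lemma 3.22]. Take $Z'=f(Z,U)$. ∎

Taking $Z$ constant shows that every probability measure on $\mathbb R^l$ is the law of a random variable on $\Omega$.

**Lemma A.2** (Borwein–Preiss principle [6]). *Let $S$ be a closed subset of a Hilbert space, let $\varphi:S\to[0,\infty)$ be continuous, and let $z_0\in S$ satisfy $\varphi(z_0)\le\varepsilon^2$, where $\varepsilon>0$. Then there are points $z\in S$ and $a$, both within $3\varepsilon$ of $z_0$, such that $z$ minimizes $\varphi+\|\cdot-a\|^2$ over $S$.*

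*Proof.* Put $f_0=\varphi$. Recursively, set $f_{k+1}=f_k+2^{-k-1}\|\cdot-z_k\|^2$ and choose $z_{k+1}\in S$ with
$$f_{k+1}(z_{k+1})\le\min\Big\{f_k(z_k),\ \inf_Sf_{k+1}+8^{-k-1}\varepsilon^2\Big\}.$$
This is possible because $f_{k+1}(z_k)=f_k(z_k)$. For all $k\ge0$,
$$2^{-k-1}\|z_{k+1}-z_k\|^2=f_{k+1}(z_{k+1})-f_k(z_{k+1})\le f_k(z_k)-\inf_Sf_k\le8^{-k}\varepsilon^2.$$
Thus $\|z_{k+1}-z_k\|\le\sqrt2\,2^{-k}\varepsilon$, so the $z_k$ stay within $3\varepsilon$ of $z_0$ and converge to some $z\in S$. The average $a=\sum_{k\ge0}2^{-k-1}z_k$ is also within $3\varepsilon$ of $z_0$.

The functions $f_k$ increase to $f=\varphi+\|\cdot-a\|^2+\text{const}$. For $j\le k$, we have $f_j(z_k)\le f_k(z_k)\le\inf_Sf+8^{-k}\varepsilon^2$. Letting $k\to\infty$ and then $j\to\infty$ gives $f(z)\le\inf_Sf$. ∎

## B Proofs for Section 2

*Proof of Proposition 2.1.* Write $\mu=\mathcal L(X)$ and $\bar\xi=\mathcal L(X,V)$, and let $M$ be as in (2.2).

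Let $0<\varepsilon\le1/(2M)$. By Lemma A.1, there is $X'$ with law $\mu$ that is optimally coupled with $X+\varepsilon V$. Since $X'\in\widetilde{\mathcal A}$, (2.2) gives
$$W_2(\mu,\mathcal L(X+\varepsilon V))^2=\varepsilon^2\|V\|^2-2\varepsilon\langle V,X'-X\rangle+\|X'-X\|^2\ge\varepsilon^2\|V\|^2.$$
So $\varepsilon\bar\xi$ is optimal, and $\bar\xi\in\mathrm T^{\rm int}(\mu)$.

Now let $\xi$ be any variation at $\mu$, with endpoint $\nu$. Lemma A.1, applied to $(X,V)$ and a maximizing coupling of $\bar\xi$ and $\xi$, provides $D$ such that
$$\langle\bar\xi,\xi\rangle_\mu=\langle V,D\rangle,\qquad\|\xi\|_\mu=\|D\|,\qquad\nu=\mathcal L(X+D).\tag{B.1}$$
If $\nu\in\mathcal A$, then $X+D\in\widetilde{\mathcal A}$, and (2.2) reads $\langle\bar\xi,\xi\rangle_\mu\le M\|\xi\|_\mu^2$. ∎

*Proof of Proposition 2.2.* Write $\mu=\mathcal L(X)$. Apart from tangency, this is the usual argument for epigraphs [7, Chapter 1].

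By (2.2), $-th\le Mh^2$ whenever $(X,\beta+h)\in E$. Letting $h\searrow0$ gives $t\ge0$. If $t>0$, the inequality fails for small $h<0$, so $\beta=\mathcal J(\mu)$. After rescaling, we may assume $t=1$.

Every $X'$ with law $\mu$ satisfies $(X',\beta)\in E$. Hence $V$ is a proximal normal at $X$ to the lift of $\{\mu\}$, and $\mathcal L(X,V)$ is tangent by Proposition 2.1.

Fix $\delta>0$ and suppose that $D\ne0$ satisfies
$$\mathcal J(\mathcal L(X+D))\le\beta':=\beta+\langle V,D\rangle-\delta\|D\|.$$
Then $(X+D,\beta')\in E$, and (2.2) gives $\delta\|D\|\le M\big(1+(\|V\|+\delta)^2\big)\|D\|^2$. This is impossible for small $\|D\|$. Hence, for all $D$ of sufficiently small norm,
$$\mathcal J(\mathcal L(X+D))-\mathcal J(\mu)\ge\langle V,D\rangle-\delta\|D\|.$$
By (B.1), this is the subgradient inequality for $\mathcal L(X,V)$, against all variations. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

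Subtracting a constant, we assume $\mathcal J(\mu^*)=0$. Let $r$ be a radius of local minimality, choose $X^*$ with law $\mu^*$, and put $z_0=(X^*,0,X^*)$. The set
$$S=\{z=(X,\beta,Y)\in E\times\widetilde{\mathcal C}\mid\|z-z_0\|\le r\}$$
contains $z_0$. It is closed in $H_d\times\mathbb R\times H_d$ by (2.1), since $\mathcal J$ is lower semicontinuous and $\mathcal C$ is closed. We proceed in three steps.

*Step 1 (Approximate multipliers).* For $0<\varepsilon<r/3$, define
$$\Lambda(X,\beta,Y)=(X-Y,\ \beta+\varepsilon^2)\in H_d\times\mathbb R.$$
This map does not vanish on $S$. Indeed, at a zero, $\mathcal L(X)=\mathcal L(Y)$ would be a point of $\mathcal C$ within $r$ of $\mu^*$ at which $\mathcal J\le-\varepsilon^2$.

Since $\|\Lambda(z_0)\|=\varepsilon^2$, Lemma A.2 provides $z=(X,\beta,Y)\in S$ and $a$, both within $3\varepsilon$ of $z_0$, such that $z$ minimizes $\|\Lambda(\cdot)\|+\|\cdot-a\|^2$ over $S$. Put $p=\Lambda(z)$ and $(G,s)=p/\|p\|$. For $z'\in S$, the increment $h=\Lambda(z')-p$ satisfies $\|h\|^2\le2\|z'-z\|^2$ and
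$$\|p+h\|\le\frac{\|p\|^2+\|p+h\|^2}{2\|p\|}=\|p\|+\big\langle(G,s,-G),\,z'-z\big\rangle+\frac{\|h\|^2}{2\|p\|}.$$
The minimality of $z$ therefore gives
$$0\le\big\langle(G,s,-G)+2(z-a),\,z'-z\big\rangle+\big(1+\|p\|^{-1}\big)\|z'-z\|^2\qquad\text{for all }z'\in S.$$
The sets $S$ and $E\times\widetilde{\mathcal C}$ agree near $z$, so
$$(V,-t,Q):=(-G,-s,G)+2(a-z)$$
is a proximal normal to $E\times\widetilde{\mathcal C}$ at $z$. Varying one factor at a time, we see that $(V,-t)$ is a proximal normal to $E$ at $(X,\beta)$, and that $Q$ is a proximal normal to $\widetilde{\mathcal C}$ at $Y$.

We carry out this construction along a sequence $\varepsilon_n\to0$. Since $\|(G,s)\|=1$ and $\|2(a-z)\|\le12\varepsilon$, we obtain, in norm,
$$X_n,Y_n\to X^*,\qquad\beta_n\to0,\qquad V_n+Q_n\to0,\qquad\|Q_n\|^2+t_n^2\to1.\tag{C.1}$$

*Step 2 (Limit of the laws).* By Proposition 2.1, $\eta_n:=\mathcal L(Y_n,Q_n)\in\hat{\mathrm N}^s_{\mathcal C}(\mathcal L(Y_n))$. By Proposition 2.2, $t_n\ge0$. The measures $\eta_n$ have bounded second moments, so by Prokhorov's theorem we may pass to a subsequence with $\eta_n\rightharpoonup\eta$ and $t_n\to t\ge0$.

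Since $\mathcal L(Y_n)\to\mu^*$, the SNC property gives $\eta_n\to\eta$. With (2.1) and (C.1), it follows that
$$\eta\in\mathrm N^s_{\mathcal C}(\mu^*),\qquad\mathcal L(X_n,V_n)\to-\eta,\qquad\|\eta\|_{\mu^*}^2+t^2=1.\tag{C.2}$$

*Step 3 (Conclusion).* Suppose that $t=0$. Proposition 2.1, applied to $\operatorname{epi}\mathcal J$, shows that
$$\mathcal L\big((X_n,\beta_n),(V_n,-t_n)\big)\in\hat{\mathrm N}_{\operatorname{epi}\mathcal J}\big(\mathcal L(X_n)\times\delta_{\beta_n}\big).$$
The base points converge to $\mu^*\times\delta_0$. The normals converge in $W_2$ to the image of $-\eta$ under $(x,v)\mapsto((x,0),(v,0))$. Thus $-\eta\in\partial^\infty\mathcal J(\mu^*)$. By (C.2), $\eta$ is a strong normal of norm one, which contradicts (3.1).

Hence $t>0$. For large $n$, Proposition 2.2 gives
$$\mathcal J(\mathcal L(X_n))=\beta_n\to\mathcal J(\mu^*),\qquad\mathcal L(X_n,V_n/t_n)\in\hat\partial\mathcal J(\mathcal L(X_n)).$$
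By (C.2), these regular subgradients converge in $W_2$ to $-t^{-1}\eta$, so $-t^{-1}\eta\in\partial\mathcal J(\mu^*)$. Since $\mathrm N^s_{\mathcal C}(\mu^*)$ is a cone, it contains $t^{-1}\eta$. This proves (3.2). ∎

### C.2 Proof of Theorem 3.2

Statement (i) is immediate from Definition 2.1. For (ii), write $\mu=\mu^*$. The inequality defining $-\xi\in\hat\partial(-\mathcal J)(\mu)$, together with local minimality, gives $-\xi\in\hat{\mathrm N}_{\mathcal C}(\mu)$. It remains to show that this normal is strong. We do so along the lines of [2, Proposition 2.6] and [9].

First, $\xi$ is induced by a map, a fact also proved in [1, Proposition 2.1]. For $\zeta\in\mathrm T^{\rm int}(\mu)$, add the subgradient inequalities for $\mathcal J$ and $-\mathcal J$ along $\varepsilon\zeta$, divide by $\varepsilon$, and let $\varepsilon\searrow0$. This gives
$$\langle\xi,\zeta\rangle_\mu+\langle-\xi,\zeta\rangle_\mu\le0.$$
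Choose $X,V,V'$ such that $(X,V)$ and $(X,V')$ have law $\xi$, with $V$ and $V'$ conditionally independent given $X$. Write $b(X)=\mathbb E[V\mid X]$. Since $\xi$ is tangent, Lemma A.1 provides $D_k\to V$ with $\mathcal L(X,D_k)\in\mathrm T^{\rm int}(\mu)$. The last inequality implies $\langle V-V',D_k\rangle\le0$. In the limit, $\|V\|^2\le\langle V',V\rangle=\|b(X)\|^2$, and so $V=b(X)$.

Next, let $\zeta=\mathcal L(X,D)$ be a variation with endpoint in $\mathcal C$. Let $\mathcal L(X,D_o)$ be an optimal variation with the same endpoint, so that $\|D_o\|\le\|D\|$. For $\psi\in C_c^\infty(\mathbb R^d)$, we have $\mathbb E\psi(X+D)=\mathbb E\psi(X+D_o)$, and Taylor's formula gives $|\langle\nabla\psi(X),D-D_o\rangle|\le c_\psi\|D\|^2$. Therefore
$$\langle-\xi,\zeta\rangle_\mu=-\langle b(X),D\rangle\le-\langle b(X),D_o\rangle+2\|b-\nabla\psi\|_{L^2(\mu)}\|D\|+c_\psi\|D\|^2.$$
The first term on the right is at most $o(\|D\|)$, because $-\xi\in\hat{\mathrm N}_{\mathcal C}(\mu)$. The conditional mean velocity of any element of $\mathrm T(\mu)$ lies in the $L^2(\mu)$-closure of $\{\nabla\psi\mid\psi\in C_c^\infty(\mathbb R^d)\}$ [3, Theorem 12.4.4], so the coefficient of the second term can be made arbitrarily small. Hence $-\xi\in\hat{\mathrm N}^s_{\mathcal C}(\mu)$. ∎
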